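\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{comm}{Comment}[section]

\newcommand{\F}{\mathscr{F}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hF}{\widehat{\mathscr{F}}}

\title{Two-Block Densities of Co-occurrence Force Latent Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-occurrence data of high order are commonly modeled as independent within latent classes. We determine which laws can be reached from such models. Let a random field be indexed by an arbitrary measurable region, discrete or continuous. Suppose that, however the region is split in two, the two parts of the field have a joint density with respect to the product of their marginal laws. No bound on these densities is assumed. We prove that there is a canonical countable family of latent classes such that, within each class, the field is absolutely continuous with respect to a field that is independent on disjoint sets. The converse also holds. For an arbitrary family of random objects this identifies the total variation closure of the finite latent class models, and for a discrete sequence one random split decides membership. Over a continuous region it extends Tsirelson's solution of Feldman's problem from independence to absolute continuity. It also characterizes the point processes and continuous semimartingales that are dominated by countable mixtures of Poisson or Brownian laws.
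\end{abstract}

\section{Introduction}\label{sec1}

Words in a document, chronic conditions in a patient and species in a landscape are all recorded as co-occurrences. A table of pairs can often be estimated from data, while a table of high order is almost empty. The standard response to this sparseness is the latent class model \cite{LH,HP,DX}
\begin{equation}\label{eq:lcm}
\sum_k c_k\prod_{i\in\Lambda}Q_{k,i},
\end{equation}
a finite or countable mixture of product probability measures. As a structural causal model \cite{Bongers} it reads $X_i=\varphi_i(Z,E_i)$, where the exogenous variables $Z$ and $E_i$ are independent and the common cause $Z$ takes countably many values.

Wang and Yu \cite{WY} call for a measure-theoretic foundation for such models and for the sparseness problem. Their index sets are arbitrary. Their motivation includes continuously indexed regions, where conclusions may change with the choice of areal units \cite{Openshaw}. They define the density of co-occurrence of $X_i$, $i\in\Lambda$, as the density of the joint law with respect to the product of all the marginals, and they derive conditional probabilities from it \cite[Definition 4.1 and Theorem 4.3]{WY}. They do not examine what the existence of densities says about the structure of the law, or how it is related to \eqref{eq:lcm}.

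For finitely many variables the relation is elementary: the density exists exactly when the law is a total variation limit of the models \eqref{eq:lcm}. For infinitely many variables it fails to exist even for a mixture of two coin-tossing measures, and for a field such as white noise there are no single sites whose marginals could be multiplied. One form of the definition survives in all these settings. Split the index set into two blocks $A$ and $A^c$, and treat each block as one random object. The resulting pair has a density of co-occurrence when
\begin{equation}\label{eq:split}
P[X_A,X_{A^c}]\ll P[X_A]\times P[X_{A^c}].
\end{equation}
A law that is absolutely continuous with respect to a latent class model satisfies \eqref{eq:split} for every $A$. The question of this paper is whether any other law does.

Several theories come close to this question. Kakutani's theorem \cite{Kakutani} and its extension to dependent variables \cite{KLS} compare a law with a given reference measure, whereas here the reference measure has to be found. In finite dimension, Austin \cite{Austin} shows that a law with small dual total correlation is a mixture of laws close to products in a transportation metric, and Arnese and Lacker \cite{AL} study approximate independence of typical marginals. Approximations of these kinds do not give absolute continuity in infinite dimension.

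Over a continuous region, Feldman \cite{Feldman} asked whether a field that is exactly independent on disjoint Borel sets must be generated by independently scattered random measures. Tsirelson \cite{Ts14} proved that it must. The statement is false over a mere algebra of sets \cite{TV}, and over intervals further exotic examples appear once independence is relaxed to equivalence with a product \cite{Ts02}. In operator algebras, Araki and Woods \cite{AW} showed that complete atomic Boolean algebras of type I factors come from infinite tensor products, and Vidmar \cite{Vidmar} proved their conjecture on the totality of factorizable vectors without atomicity. Those theorems start from a complete tensor factorization of a Hilbert space. Condition \eqref{eq:split} does not factorize $L^2(P)$. The larger factorization that we build from it is in general not complete, because of the latent classes.

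\emph{Contributions}. We show that no other law satisfies \eqref{eq:split} for every $A$. Theorem \ref{thm:main} produces countably many latent classes, and a dominating independent field for each class. The region and the probability space are arbitrary, with no topological or separability assumption. The densities may vanish, may have infinite entropy, and need not be controlled uniformly in $A$. The classes are canonical: they are the atoms of the $\sigma$-field generated by the events that can be observed in vanishingly small sets. Thus a condition on pairs alone accounts for dependence of every order, by one discrete common cause and one reweighting. The results are structural and do not address rates of estimation.

Two tools are borrowed, and we reprove both in the form needed. One is the product test of Harrow and Montanaro \cite{HM}, with the proof of Soleimanifar and Wright \cite{SW}. The other is Tsirelson's argument with sparse random sets \cite{Ts14}, in a Hilbert space form like that of \cite{Vidmar}. The passage from approximate to exact product vectors is in the spirit of \cite{AW}. The new work is to obtain from \eqref{eq:split} alone a space on which independent laws can live, the latent classes, and a reference law to which Tsirelson's argument applies.

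\emph{Outline}. Section \ref{sec2} gives the definitions and the main theorem. Section \ref{sec3} treats families of random objects, and Section \ref{sec4} treats random measures on a region. All proofs are in the appendices. Appendix \ref{appA} collects the lemmas, and Appendix \ref{appB} proves the results of the main text.

\section{Co-occurrence Systems and Split Densities}\label{sec2}

\subsection{Notation}

The region is a measurable space $(T,\Sigma)$. Its subsets are always taken from $\Sigma$, and $A^c=T\setminus A$. A partition of such a set is finite and measurable. Events and $\sigma$-fields of a probability space are taken modulo null sets. As in \cite{WY}, $P[X]$ is the law of a random object $X$, and $X_I=(X_i:i\in I)$. The norm of a signed measure is its total variation, that is, the $L^1$ norm of a density.

A \emph{random measure} is a family of real random variables $M(A)$, $A\in\Sigma$, that is countably additive in probability. It is \emph{independently scattered} if its values on disjoint sets are independent.

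\subsection{Definitions and Theorems}

\begin{defn}\label{def:system}
A \emph{co-occurrence system}, or \emph{system}, over $(T,\Sigma)$ is a probability space $(\Omega,\F,P)$ with sub $\sigma$-fields $\F_A$, $A\in\Sigma$, such that $\F_\emptyset$ is trivial, $\F_T=\F$, and
\[
\F_{\bigcup_nA_n}=\bigvee_n\F_{A_n}\qquad\text{for every sequence }(A_n).
\]
We write $P_A$ for the restriction of $P$ to $\F_A$.
\end{defn}

\begin{comm}
The $\sigma$-field $\F_A$ consists of the events observable in $A$. For a family of random objects take $\F_I=\sigma(X_I)$, and for a random measure take $\F_A=\sigma(M(B):B\subset A)$. A system remains a system under any probability $P'\ll P$.
\end{comm}

\begin{defn}\label{def:split}
Let $\pi$ be a partition of a set in $\Sigma$. The joint law of its cells is the image of $P$ in $(\Omega^\pi,\bigotimes_{D\in\pi}\F_D)$ under the diagonal map. If this law is absolutely continuous with respect to $\prod_{D\in\pi}P_D$, we denote its density by $f_\pi$. Through the diagonal map, $f_\pi$ is also a random variable on $\Omega$. For $\pi=\{A,A^c\}$ we write $f_A$ and say that \emph{the split $A$ has a density}. The system has \emph{split densities} if this holds for every $A\in\Sigma$.
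\end{defn}

\begin{defn}\label{def:dom}
A system is \emph{independent} if the $\sigma$-fields of pairwise disjoint sets are independent. Two systems are \emph{isomorphic} if a measure-preserving isomorphism of their measure algebras matches their $\sigma$-fields for every $A$. A system is \emph{dominated by an independent system} if it is isomorphic to some $(\Omega',P',(\F'_A))$, where $P'\ll Q$ and $(\Omega',Q,(\F'_A))$ is an independent system.
\end{defn}

\begin{defn}\label{def:germ}
A \emph{germ event} is an event in $\bigcap_n\F_{C_n}$ for some sequence $C_n\downarrow\emptyset$. The \emph{germ $\sigma$-field} $\Z$ is generated by all germ events.
\end{defn}

For a sequence of random objects, $\Z$ is the tail $\sigma$-field. Our main result is the following.

\begin{thm}\label{thm:main}
For any system over any measurable space, the following are equivalent.
\begin{enumerate}
\item The system has split densities.
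\item There is a countable partition of $\Omega$ into events $Z_k$ of positive probability such that, under each $P(\cdot\,|Z_k)$, the system is dominated by an independent system.
\item The germ $\sigma$-field $\Z$ is purely atomic, and its atoms form such a partition.
\end{enumerate}
Moreover, every partition as in 2.\ refines the partition into atoms of $\Z$.
\end{thm}

We call the atoms of $\Z$ the \emph{latent classes}. In particular, a system is dominated by a single independent system if and only if it has split densities and every germ event has probability zero or one.

\begin{comm}
The dominating law cannot always be found on $\Omega$ itself. Consider a point process on $[0,1]$ with exactly one point, placed uniformly. It has split densities. Under any $Q\ll P$ there is a set $A$ that contains the point with probability $1/2$, and this event lies in $\F_A\cap\F_{A^c}$. So $Q$ is not independent. The Poisson process is a dominating independent system, and it charges configurations that never occur under $P$.
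\end{comm}

Combined with Tsirelson's description of independent systems, Theorem \ref{thm:main} gives the following form to all systems with split densities.

\begin{col}\label{col:linear}
Suppose that the system has split densities. On each latent class it is isomorphic to a system $(\Omega',P',(\F'_A))$ with
\[
\F'_A=\sigma(M_j(A):j\in J),\qquad A\in\Sigma,
\]
where the $M_j$ are square integrable and jointly independently scattered random measures under some probability $Q\gg P'$.
\end{col}

When the densities are positive, there is one latent class and no enlargement is needed.

\begin{col}\label{col:equiv}
The joint law of $\F_A$ and $\F_{A^c}$ is equivalent to $P_A\times P_{A^c}$ for every $A$ if and only if some probability on $(\Omega,\F)$ equivalent to $P$ makes the system independent.
\end{col}

The next corollary describes how the density of co-occurrence depends on the choice of areal units. Apart from factors attached to single units, it does not depend on that choice.

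\begin{col}\label{col:factor}
Suppose that the system has split densities. There are a finite random variable $g\geq0$ and, for each latent class $Z$ and each $D\in\Sigma$, an $\F_D$-measurable $a_{Z,D}\geq0$ with $E(a_{Z,D})\leq1$, such that for every partition $\pi$ of $T$,
\[
f_\pi=g\prod_{D\in\pi}a_{Z,D}\qquad\text{a.s.\ on }Z.
\]
Consequently $\sup_{A\in\Sigma}P(f_A>t)\to0$ as $t\to\infty$.
\end{col}

\section{Density of Co-occurrence for Families of Random Objects}\label{sec3}

\begin{thm}\label{thm:product}
Let $\Lambda$ be any index set, and let $X_i$, $i\in\Lambda$, be random objects with values in arbitrary measurable spaces. The following are equivalent.
\begin{enumerate}
\item $P[X_\Lambda]\ll P[X_I]\times P[X_{\Lambda\setminus I}]$ for every $I\subset\Lambda$.
\item $P[X_\Lambda]$ is absolutely continuous with respect to a countable mixture of product probability measures.
\item $P[X_\Lambda]$ is a total variation limit of finite mixtures of product probability measures.
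\end{enumerate}
If $\Lambda$ is countable, it is enough to assume 1.\ for almost every $I$ chosen by fair coin tossing.
\end{thm}

For sequences we obtain a converse to Kolmogorov's zero--one law, and a dichotomy for the density of \cite[Definition 4.1]{WY}.

\begin{col}\label{col:single}
Let $\Lambda=\mathbb N$. Then $P[X_{\mathbb N}]$ is absolutely continuous with respect to some product probability measure if and only if condition 1.\ of Theorem \ref{thm:product} holds and the tail $\sigma$-field is trivial. In that case $P[X_{\mathbb N}]$ is either absolutely continuous or singular with respect to $\prod_iP[X_i]$.
\end{col}

\begin{comm}
(i) The singular case occurs. Let $J_k$, $k\geq1$, be disjoint blocks of $4^k$ indices. Choose $k$ with probability $2^{-k}$, set $X_i=1$ on $J_k$, and toss fair coins elsewhere. The law is absolutely continuous with respect to fair coin tossing. The marginals in $J_k$ have bias $2^{-k-1}$, so their product is singular to fair coin tossing by Kakutani's theorem. Thus the product of the marginals may be the wrong reference measure even when a right one exists.

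(ii) Splits with a finite side are not enough. Let $(X_{2i-1},X_{2i})$ be independent copies of a pair of correlated fair coins. The tail is trivial, and every split with a finite side has a density. The split into odd and even indices is singular, by the law of large numbers.
\end{comm}

For discrete variables, one random split identifies the whole part of the law that latent class models can reach. Write $[n]=\{1,\dots,n\}$ and $p(x_J)=P(X_J=x_J)$, and put
\[
r_n(I,x)=\frac{p(x_{[n]})}{p(x_{[n]\cap I})\,p(x_{[n]\setminus I})}.
\]

\begin{thm}\label{thm:random}
Let $X_1,X_2,\dots$ take values in countable sets and have any joint law. There is a measurable set $E$ of sequences with the following properties.
\begin{enumerate}
\item The restriction of $P[X_{\mathbb N}]$ to $E$ is absolutely continuous with respect to a countable mixture of product probability measures.
\item Its restriction to the complement of $E$ is singular to every product probability measure.
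\item For almost every $I$, almost surely, $r_n(I,X_{\mathbb N})$ has a finite limit if $X_{\mathbb N}\in E$ and tends to infinity otherwise.
\end{enumerate}
\end{thm}

\section{Density of Co-occurrence over a Continuous Region}\label{sec4}

\begin{thm}\label{thm:measure}
A random measure on $(T,\Sigma)$ has split densities if and only if its law on $\mathbb R^\Sigma$ is absolutely continuous with respect to a countable mixture of laws of independently scattered random measures.
\end{thm}

The dominating random measures inherit the path properties of the given one. This leads to the following two corollaries, in which $\Sigma$ is the Borel $\sigma$-field.

\begin{col}\label{col:poisson}
Let $M$ be a locally finite simple point process on $\mathbb R^d$ with $M(\{t\})=0$ a.s.\ for each $t$. Let $\F_A$ be generated by the restriction of $M$ to $A$. Then $M$ has split densities if and only if its law is absolutely continuous with respect to a countable mixture of Poisson laws.
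\end{col}

\begin{col}\label{col:wiener}
Let $(X_t)_{0\leq t\leq1}$ be a continuous semimartingale with $X_0=0$, and put $M(A)=\int_0^1\mathbf 1_A\,dX$. Then $M$ has split densities if and only if the law of $X$ is absolutely continuous with respect to a countable mixture of laws of processes $m(t)+W_{v(t)}$. Here $W$ is a Brownian motion, $m$ and $v$ are deterministic continuous functions vanishing at $0$, $m$ has bounded variation, and $v$ is nondecreasing.
\end{col}

\begin{comm}
The split condition mentions neither a Poisson nor a Gaussian law. Both emerge because the areal units may be modified to arbitrary Borel sets. When only intervals are allowed, other behavior is possible; see \cite{Ts02}.
\end{comm}

\appendix

\section{Lemmas}\label{appA}

We use the following standard fact. For finite measures, $\mu\ll\nu$ is equivalent to the $\varepsilon$--$\delta$ condition on a generating algebra. Applied to finite unions of rectangles, it shows that the existence of a split density is preserved by isomorphisms.

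\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] If a probability on a product of two spaces is absolutely continuous with respect to a countable mixture of product probabilities, then it is absolutely continuous with respect to the product of its marginals. In particular, a split with a density under $P$ has one under every $P'\ll P$.
\item[(ii)] In any system, the sets whose splits have densities form an algebra. If this algebra is $\Sigma$, then $f_\pi$ exists for every partition $\pi$ of every set.
\item[(iii)] In a system dominated by an independent system, every germ event has probability zero or one.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Mixing the first factors and the second factors separately, we find that the measure $\mu$ satisfies $\mu\ll\alpha\times\beta$ for some probabilities $\alpha,\beta$. It is carried by $\{d\mu_1/d\alpha>0\}\times\{d\mu_2/d\beta>0\}$, where $\alpha\times\beta$ is equivalent to $\mu_1\times\mu_2$.

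(ii) Let the split $A$ have a density. Taking marginals shows that the partition $\{D\cap A,D\setminus A\}$ has a density for every $D$. Finite products preserve absolute continuity. Hence a partition with a density still has one after refinement by $A$. Conversely, if a partition of $T$ has a density, then by (i) so does the split given by any union of its cells. Both assertions follow.

(iii) Work in $(\Omega',P')$ with $P'\ll Q$ and $Q$ independent. A germ event agrees $P'$-a.s.\ with some $E_n\in\F'_{C_n}$ for every $n$, and hence with $E=\limsup E_n$. Under $Q$, the event $E$ is independent of each $\F'_{C_n^c}$. These $\sigma$-fields increase to $\F'_T$, so $Q(E)\in\{0,1\}$.
\end{proof}

Hilbert spaces below are complex, and $d$ denotes distance. The next lemma is the product test of \cite{HM}, with the induction of \cite{SW}.

\begin{lem}\label{lem:test}
In $H_1\otimes\cdots\otimes H_n$, let $\D$ be the set of vectors $v_1\otimes\cdots\otimes v_n$. For $J\subset[n]$, let $\D_J$ be the set of elementary tensors of $(\bigotimes_{i\in J}H_i)\otimes(\bigotimes_{i\notin J}H_i)$. These sets are weakly closed, and every vector $\psi$ satisfies
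\[
d(\psi,\D)^2\leq6\cdot2^{-n}\sum_{J\subset[n]}d(\psi,\D_J)^2.
\]
\end{lem}

\begin{proof}
The set $\D_J$ is defined by the identities
$\langle v,a\otimes b\rangle\langle v,a'\otimes b'\rangle=\langle v,a\otimes b'\rangle\langle v,a'\otimes b\rangle$,
and $\D=\bigcap_J\D_J$. So these sets are weakly closed.

Assume $\|\psi\|=1$. Put $w(\psi)=1-d(\psi,\D)^2$, which is the supremum of $|\langle\psi,v\rangle|^2$ over unit vectors $v\in\D$. On two copies of the space, let $U_J$ exchange the factors with indices in $J$. Put
\[
t(\psi)=\Big\|\prod_{i=1}^n\tfrac12(1+U_{\{i\}})(\psi\otimes\psi)\Big\|^2
=2^{-n}\sum_J\langle U_J(\psi\otimes\psi),\psi\otimes\psi\rangle .
\]
The term with index $J$ is the sum of the fourth powers of the Schmidt coefficients across $J$. It is therefore at least $(1-d(\psi,\D_J)^2)^2\geq1-2d(\psi,\D_J)^2$. It suffices to prove
\begin{equation}\label{eq:sw}
t(\psi)\leq\tfrac13\big(2+w(\psi)^2\big),
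\end{equation}
because then $1-w\leq1-w^2\leq3(1-t)$.

For $n=1$ both sides of \eqref{eq:sw} equal $1$. For $n>1$, take the Schmidt decomposition $\psi=\sum_k\sqrt{\lambda_k}\,e_k\otimes\psi_k$ across $\{1\}$, with $\lambda_1$ largest. Then $\frac12(1+U_{\{1\}})(\psi\otimes\psi)$ equals
\[
\sum_k\lambda_k(e_k\otimes e_k)\otimes(\psi_k\otimes\psi_k)
+\sum_{k<l}\frac{\sqrt{\lambda_k\lambda_l}}2(e_k\otimes e_l+e_l\otimes e_k)\otimes(\psi_k\otimes\psi_l+\psi_l\otimes\psi_k).
\]
The first factors are orthogonal, so $t(\psi)\leq\sum_k\lambda_k^2t(\psi_k)+\sum_{k<l}\lambda_k\lambda_l$. Use the induction hypothesis for $\psi_1$, the bound $\lambda_1w(\psi_1)\leq w(\psi)$, and $t(\psi_k)\leq1$ for $k\geq2$. This gives
\[
t(\psi)\leq\frac{w(\psi)^2}3+\frac12+\frac16\Big(\lambda_1^2+3\sum_{k\geq2}\lambda_k^2\Big).
\]
Since $\lambda_k\leq\lambda_1$, the bracket is at most $(\sum_k\lambda_k)^2=1$.
\end{proof}

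Now let $H_A$, $A\in\Sigma$, be Hilbert spaces with commutative and associative identifications $H_{A\cup B}=H_A\otimes H_B$ for disjoint sets, and with $H_\emptyset=\mathbb C$. A vector of $H_A$ is \emph{decomposable} if it has the form $\bigotimes_{D\in\pi}v_D$ for every partition $\pi$ of $A$.

Suppose that unit vectors $u_A\in H_A$ satisfy $u_{A\cup B}=u_A\otimes u_B$. Let $\Pi_A$ be the projection onto $u_A$ in the factor $H_A$. These projections commute, and $\Pi_{A\cup B}=\Pi_A\Pi_B$. Let $K_A$ be the space of those $\xi\in H_A$ that, for every partition $\pi$ of $A$, can be written as
\begin{equation}\label{eq:one}
\xi=\sum_{D\in\pi}\xi_D\otimes u_{A\setminus D},\qquad\xi_D\perp u_D.
\end{equation}
For a partition $\sigma$ of $T$ put $L_\sigma=\bigotimes_{A\in\sigma}(\mathbb Cu_A\oplus K_A)$. Part (i) of the next lemma is Tsirelson's argument \cite{Ts14,Vidmar}. Part (ii) constructs the exponential vectors of \cite{AW}.

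\begin{lem}\label{lem:fock}
Suppose that $\psi\in H_T$ satisfies $\Pi_{C_n}\psi\to\psi$ whenever $C_n\downarrow\emptyset$.
\begin{enumerate}
\item[(i)] The vector $\psi$ lies in the closure of $\bigcup_\sigma L_\sigma$.
\item[(ii)] There is a continuous map $F:K_T\to H_T$, entire on each complex line, whose values are decomposable and span a closed subspace containing $\psi$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Assume $\|\psi\|=1$. The set function $\nu(A)=\|\psi-\Pi_A\psi\|^2$ is monotone and subadditive, and $\nu(C_n)\to0$ when $C_n\downarrow\emptyset$. The commuting operators $N_\pi=\sum_{D\in\pi}(1-\Pi_D)$ increase under refinement. We treat them as integer random variables under their joint spectral distribution $\Pr$ in the state $\psi$. We claim that they are tight.

Otherwise there is $\delta>0$ such that, for every $k$, some partition $\pi$ of $T$ has $\Pr(N_\pi\geq k)\geq\delta$. We make two observations.

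\emph{(a) For every finite measure $\mu$ on $\Sigma$ there is a set $R$ with $\mu(R)=0$ and $\nu(R)\geq\delta/2$.} Given $n$, choose $p\in(0,1)$ with $2^np\,\mu(T)\leq\delta/4$. Choose $k$ with $(1-p)^k\leq1/4$, and then $\pi$ as above. Form $R_n$ by including each cell of $\pi$ independently with probability $p$. The mean of $\nu(R_n)$ is $\langle(1-(1-p)^{N_\pi})\psi,\psi\rangle\geq3\delta/4$. So some outcome has $\nu(R_n)-2^n\mu(R_n)\geq\delta/2$. For this outcome $\mu(R_n)\leq2^{-n}$ and $\nu(R_n)\geq\delta/2$. The set $R=\limsup R_n$ is $\mu$-null. Also $\nu(R_n)\leq\nu(R)+\nu(\bigcup_{l\geq n}R_l\setminus R)$, and the last term tends to zero.

\emph{(b) For every $R$ there is a measure $\mu\leq\nu$ with $\mu(R)=\nu(R)$.} List the cells $D_1,D_2,\dots$ of a partition refining $\{R,R^c\}$, with those in $R$ first. Give $D_i$ the mass $\|\Pi_{D_1\cup\dots\cup D_{i-1}}(1-\Pi_{D_i})\psi\|^2$. These projections are mutually orthogonal, and the $i$th lies below $1-\Pi_A$ whenever $D_i\subset A$. So we obtain a measure on the finite algebra with both required properties. A cluster point in $[0,1]^\Sigma$, as the partition is refined, is finitely additive. It is countably additive because it is bounded by $\nu$.

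Alternating (a) and (b) gives sets $R_k$ and measures $\mu_k\leq\nu$ with $\mu_k(R_k)\geq\delta/2$ and $\mu_k(R_l)=0$ for $l>k$. The sets $R_k\setminus\bigcup_{l>k}R_l$ are disjoint, and each has $\nu$-value at least $\delta/2$. This contradicts the continuity of $\nu$, and the claim is proved.

If $\pi$ refines $\sigma$, then
\[
\Pr(N_\pi\neq N_\sigma)\leq\Pr(N_\sigma>k)+2^{k+1}\langle(2^{-N_\sigma}-2^{-N_\pi})\psi,\psi\rangle .
\]
Given $\varepsilon>0$, choose $k$ large by tightness. Then choose $\sigma$ so that $\langle2^{-N_\sigma}\psi,\psi\rangle$ is close to its infimum. The right side is then below $\varepsilon$ for all $\pi$ refining $\sigma$.

The equality $N_\pi=N_\sigma$ says that, for each $A\in\sigma$, the cells of $\pi$ inside $A$ contribute at most one to $N_\pi$. For a partition $\tau$ of $A$, the operator $N_\tau$ on $H_A$ has kernel $\mathbb Cu_A$, and its eigenspace for the eigenvalue $1$ is described by \eqref{eq:one}. Hence the spectral projections of $\{N_\pi=N_\sigma\}$ decrease to the projection onto $L_\sigma$. So $d(\psi,L_\sigma)^2\leq\varepsilon$.

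(ii) For $\xi\in K_T$ put $F_\pi(\xi)=\bigotimes_{D\in\pi}(u_D+\xi_D)$. This is a polynomial in $\xi$, and
\[
\|F_\pi(\xi)\|^2=\prod_{D\in\pi}(1+\|\xi_D\|^2)\leq e^{\|\xi\|^2}.
\]
Let $F(\xi)$ be the weak limit along a fixed ultrafilter extending the refinement filter. It is decomposable by the weak closedness in Lemma \ref{lem:test}. Cauchy's estimates hold uniformly in $\pi$. Therefore $F$ is Lipschitz on bounded sets and entire on finite-dimensional affine subspaces, and its Taylor coefficients are the weak limits of those of $F_\pi$.

Take a partition $\sigma$ and vectors $\eta_A\in K_A$, $A\in\sigma$. Then $\xi(z)=\sum_{A\in\sigma}z_A\,\eta_A\otimes u_{A^c}$ lies in $K_T$. For $\pi$ refining $\sigma$ and $J\subset\sigma$, the coefficient of $\prod_{A\in J}z_A$ in $F_\pi(\xi(z))$ is $\bigotimes_{A\in J}\eta_A\otimes\bigotimes_{A\in\sigma\setminus J}u_A$. This vector is thus a Taylor coefficient of $F$, so it lies in the closed span of the values of $F$. That span contains every $L_\sigma$, and hence $\psi$.
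\end{proof}

The last lemma enlarges a system by all the configurations obtained by patching together finitely many independent copies. Its measure spaces are direct sums of finite measure spaces. All inclusions and identifications are meant for measure algebras, and only the equivalence class of the measure matters. A \emph{law} on such a space is a probability measure that has a density. Its \emph{support} is the set where the density is positive.

\begin{lem}\label{lem:hull}
Suppose that the system has split densities, and write $\Omega_A=(\Omega,\F_A,P_A)$. There are measure spaces $\hO_A$, $A\in\Sigma$, with the following properties.
\begin{enumerate}
\item[(i)] $\hO_{A\cup B}=\hO_A\times\hO_B$ for disjoint $A,B$, commutatively and associatively. For $B\subset A$, let $\hF_B$ consist of the events of $\hO_A$ determined by the factor $\hO_B$, and let $Q_B$ denote the marginal of a law $Q$ on that factor.
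\item[(ii)] $\Omega_A\subset\hO_A$, and $P_A$ is a law with support $\Omega_A$. For $B\subset A$, its marginal is $P_B$, and the trace of $\hF_B$ on $\Omega_A$ is $\F_B$.
\item[(iii)] Every law on $\hO_A$ is carried by an increasing sequence of sets $\Omega_\pi=\prod_{D\in\pi}\Omega_D$, with $\pi$ a partition of $A$. Under every law, $(\hF_B)_{B\subset A}$ is a system.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi$ be a partition of $A$. By Lemma \ref{lem:basic}(ii), $f_\pi$ exists. Since $\F_A=\bigvee_{D\in\pi}\F_D$, the diagonal map identifies $\Omega_A$ with the subset $\{f_\pi>0\}$ of $\Omega_\pi$, with the same null sets. Taking products, we identify $\Omega_\pi$ with a subset of $\Omega_\sigma$ whenever $\sigma$ refines $\pi$. The identifications are transitive, since they are induced by diagonal maps.

Let $\hO_A$ be the union of this directed family. Explicitly, choose a maximal family of nonnull, essentially disjoint sets, each contained in some $\Omega_\pi$, and form their direct sum. Each $\Omega_\pi$ is essentially covered by countably many of these sets. So $\Omega_\pi\subset\hO_A$, and the result does not depend on the family chosen.

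The partitions of $A\cup B$ that are unions of a partition $\pi$ of $A$ and a partition $\sigma$ of $B$ are cofinal, and $\Omega_{\pi\cup\sigma}=\Omega_\pi\times\Omega_\sigma$. This gives (i). The diagonal inclusion $\Omega_A\subset\Omega_B\times\Omega_{A\setminus B}$ gives (ii).

A law $Q$ is carried by countably many summands, hence by an increasing sequence $\Omega_{\pi_n}$. Finite unions in Definition \ref{def:system} are covered by (i). For increasing unions we may pass to a marginal and assume $B_k\uparrow A$. The trace of $\bigvee_k\hF_{B_k}$ on $\Omega_\pi$ is
\[
\bigvee_k\bigotimes_{D\in\pi}\F_{D\cap B_k}=\bigotimes_{D\in\pi}\F_D.
\]
So every event agrees on $\Omega_{\pi_n}$ with an event of $\bigvee_k\hF_{B_k}$. Since $Q(\Omega_{\pi_n})\to1$, it belongs to that $\sigma$-field modulo $Q$.
\end{proof}

\section{Proofs of the Results in the Main Text}\label{appB}

\subsection*{Proof of Theorem \ref{thm:main}}

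Clearly 3.\ implies 2. Assume 2. By Lemma \ref{lem:basic}(i), the joint law of $\F_A$ and $\F_{A^c}$ under $P(\cdot\,|Z_k)$ is absolutely continuous with respect to the product of its marginals, and hence with respect to $P_A\times P_{A^c}$. Summing over $k$ gives 1. By Lemma \ref{lem:basic}(iii), each $Z_k$ lies in an atom of $\Z$, which is the last assertion of the theorem.

It remains to prove that 1.\ implies 3. We work on the spaces of Lemma \ref{lem:hull} and prove that $\Z$ is purely atomic and that
\begin{equation}\label{eq:goal}
\text{for each atom $Z$ of $\Z$, some independent law on $\hO_T$ dominates $P_Z:=P(\cdot\,|Z)$.}
\end{equation}

Let $H_A=L^2(\hO_A)$. The $L^2$ spaces of equivalent measures are identified by multiplying by the square root of the Radon--Nikodym derivative. Thus $H_{A\cup B}=H_A\otimes H_B$. A vector $v$ determines a measure $|v|^2$, a law $Q$ determines a unit vector $\sqrt Q$, and $\|\sqrt Q-\sqrt{Q'}\|^2\leq\|Q-Q'\|$. If $v\neq0$ is decomposable, then $|v|^2/\|v\|^2$ is an independent law.

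For a law $Q$ on $\hO_A$, let $S(Q)\in\F_A$ be the trace of its support on $\Omega_A$, regarded as an event of $\Omega$. Then $S(Q)\subset S(Q_B)$ for $B\subset A$, and $S(Q\times Q')=S(Q)\cap S(Q')$. Let $G_A$ be the essential supremum of the events $S(Q)$ over all independent laws $Q$ on $\hO_A$. It is the union of countably many of them. The two properties of $S$ give
\begin{equation}\label{eq:G}
G_{A\cup B}=G_A\cap G_B\qquad\text{for all }A,B\in\Sigma.
\end{equation}

\medskip
\noindent\emph{Step 1. Given its complement, a small set is almost independent across every split.}
The density $f_C$ provides conditional laws $P^y=f_C(\cdot,y)P_C$ on $\Omega_C$, for almost every $y\in\Omega_{C^c}$. For disjoint $A,B\subset C$ put
\[
\beta_C(A,B)=\int\big\|P^y_{A\cup B}-P^y_A\times P^y_B\big\|\,P_{C^c}(dy),\qquad
\beta(C)=\sup_{A\subset C}\beta_C(A,C\setminus A).
\]
The function $\beta_C$ is increasing in $(A,B)$. By martingale convergence it is continuous along increasing sequences. We claim that
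\begin{equation}\label{eq:beta}
\beta(C_n)\to0\qquad\text{whenever }C_n\downarrow\emptyset.
\end{equation}

We first record an inequality. If $\mu$ is a probability on a product of two spaces and $\mu'$ is any finite product measure, then
\begin{equation}\label{eq:six}
\|\mu-\mu_1\times\mu_2\|\leq6\|\mu-\mu'\|.
\end{equation}
This is trivial for $\mu'=0$. Otherwise the normalization $\mu''$ of $\mu'$ satisfies $\|\mu-\mu''\|\leq2\|\mu-\mu'\|$ and $\|\mu''-\mu_1\times\mu_2\|\leq2\|\mu-\mu''\|$.

Fix $A\in\Sigma$ and put $R=P_A\times P_{A^c}$, so that $P=f_AR$. Let $h_n=E_R(f_A|\hF_{C_n^c})$. By Lemma \ref{lem:hull}(iii), $\|P-h_nR\|\to0$. Write the densities on the product of the four spaces $\Omega_D$ cut out by $A$ and $C_n$. Let $y$ be the coordinate outside $C_n$, and let $x_1$ and $x_2$ be the coordinates in $C_n\cap A$ and $C_n\setminus A$. For each $y$, the density of $h_nR$ is a function of $x_1$ times a function of $x_2$. Apply \eqref{eq:six} to $P^y$ and to this section divided by the density of $P_{C_n^c}$ at $y$. Integration gives
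\begin{equation}\label{eq:fixed}
\beta_{C_n}(C_n\cap A,C_n\setminus A)\leq6\|P-h_nR\|\to0.
\end{equation}

Suppose now that $\beta(C_n)>\varepsilon$ for infinitely many $n$. For each such $n$, continuity of $\beta_{C_n}$ yields $m>n$ and a partition $\{A',B'\}$ of $C_n\setminus C_m$ with $\beta_{C_n}(A',B')>\varepsilon$. Choose such data $n_j,m_j,A'_j,B'_j$ with $m_j\leq n_{j+1}$. All the sets $A'_j,B'_j$ are then disjoint. For $A=\bigcup_jA'_j$, monotonicity gives $\beta_{C_{n_j}}(C_{n_j}\cap A,C_{n_j}\setminus A)>\varepsilon$ for every $j$. This contradicts \eqref{eq:fixed} and proves \eqref{eq:beta}.

\medskip
\noindent\emph{Step 2. On a small set, independent laws cover most of the probability.}
Fix $C$ and put $\psi_y=\sqrt{P^y}\in H_C$. For a partition $\pi$ of $C$, let $\D_\pi$ be the set of vectors $\bigotimes_{D\in\pi}v_D$. Let $\D=\bigcap_\pi\D_\pi$, the set of decomposable vectors. Since $\sqrt{P^y_A\times P^y_{C\setminus A}}$ is an elementary tensor across $A$, Lemma \ref{lem:test} gives
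\[
\int d(\psi_y,\D_\pi)^2\,P_{C^c}(dy)\leq6\beta(C).
\]
The sets $\D_\pi$ are weakly closed and decrease under refinement. Closed balls are weakly compact, so $d(\eta,\D)=\sup_\pi d(\eta,\D_\pi)$ for every vector $\eta$. The map $y\mapsto\psi_y$ comes from a square integrable kernel, so it is measurable with essentially separable range. Distances to sets are $1$-Lipschitz. Hence one refining sequence of partitions attains the supremum on that whole range. By monotone convergence, the displayed bound holds with $\D$ in place of $\D_\pi$.

Every decomposable vector vanishes on $\Omega_C\setminus G_C$. So $d(\psi_y,\D)^2\geq1-P^y(G_C)$, and therefore $1-P(G_C)\leq6\beta(C)$. With \eqref{eq:beta} we obtain
\begin{equation}\label{eq:small}
P(G_{C_n})\to1\qquad\text{whenever }C_n\downarrow\emptyset.
\end{equation}
If $B=\bigcup_kA_k$, apply this to $C_n=B\setminus\bigcup_{k\leq n}A_k$ and use \eqref{eq:G}. The result is
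\begin{equation}\label{eq:subadd}
1-P(G_B)\leq\sum_k\big(1-P(G_{A_k})\big).
\end{equation}

\medskip
\noindent\emph{Step 3. The germ $\sigma$-field is purely atomic.}
A $\sigma$-field that is not purely atomic has a countably generated sub $\sigma$-field that is not purely atomic. It therefore suffices to treat the $\sigma$-field $\Z_0$ generated by countably many germ events $E_k\in\bigcap_n\F_{C_{k,n}}$.

Given $\varepsilon>0$, use \eqref{eq:small} to choose $n_k$ with $1-P(G_{C_{k,n_k}})\leq2^{-k}\varepsilon$. Put $B=\bigcup_kC_{k,n_k}$. Then $P(G_B)\geq1-\varepsilon$ by \eqref{eq:subadd}, and every $E_k$ is a germ event of the system restricted to $B$. Let $Q$ be an independent law on $\hO_B$ with $P(S(Q))>0$. Since $P_B(\cdot\,|S(Q))\ll Q$, Lemma \ref{lem:basic}(iii) shows that $S(Q)$ lies in an atom of $\Z_0$. So the atoms of $\Z_0$ cover $G_B$. As $\varepsilon$ is arbitrary, they cover $\Omega$.

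\medskip
\noindent\emph{Step 4. A reference law for each class.}
Fix an atom $Z$ of $\Z$ and put $\psi=\sqrt{P_Z}\in H_T$. Given an independent law $Q$ on $\hO_B$ and $C\subset B$, let $\Pi_C$ be the projection of $H_T$ onto $\sqrt{Q_C}\otimes H_{C^c}$. Call $B$ \emph{regular} if some such $Q$ satisfies
\begin{equation}\label{eq:regular}
\Pi_{C_n}\psi\to\psi\qquad\text{whenever }B\supset C_n\downarrow\emptyset.
\end{equation}
We shall prove that $T$ is regular.

First, \emph{every independent law $Q$ with $P(Z\cap S(Q))>0$ satisfies \eqref{eq:regular}}. The events $E_n=S(Q_{C_n})\in\F_{C_n}$ increase and contain $S(Q)$. Their union is a germ event that meets the atom $Z$, so it contains $Z$. Hence $\mathbf 1_{E_k}\psi\to\psi$. The vector $\mathbf 1_{E_k}\psi$ lies in
\[
\big(L^2(Q_{C_k})\sqrt{Q_{C_k}}\big)\otimes H_{C_k^c}.
\]
For $n\geq k$, the projection $\Pi_{C_n}$ acts on the first factor as the conditional expectation under $Q$ given $\hF_{C_k\setminus C_n}$. By Lemma \ref{lem:hull}(iii), this tends strongly to the identity as $n\to\infty$. Letting $k\to\infty$ gives \eqref{eq:regular}.

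Subsets of regular sets are regular, by taking marginals. Disjoint unions of two regular sets are regular, by taking products. If $C_n\downarrow\emptyset$, then $G_{C_n}$ meets $Z$ for large $n$ by \eqref{eq:small}, so $C_n$ is regular for large $n$. It follows that the regular sets form a $\sigma$-ideal, and that there is no infinite disjoint family of nonregular sets.

Suppose that $T$ is not regular. Then some nonregular set $B$ is not a disjoint union of two nonregular sets, since otherwise repeated splitting would produce such an infinite family.

Let $\delta(D)$ be the distance from $\psi$ to the elementary tensors of $H_D\otimes H_{D^c}$. For a disjoint sequence $(D_k)$, some set $C_n=\bigcup_{k\geq n}D_k$ is regular. With the projections of its law we have, for $k\geq n$,
\[
\delta(D_k)\leq\|\psi-\Pi_{D_k}\psi\|\leq\|\psi-\Pi_{C_k}\psi\|\to0.
\]
Hence a maximal disjoint family of regular sets $D\subset B$ with $\delta(D)>0$ is countable. Its union $B_0$ is regular.

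Put $B_1=B\setminus B_0$. Every regular $D\subset B_1$ has $\delta(D)=0$, so $\F_D$ and $\F_{D^c}$ are independent under $P_Z$. In a partition of $B_1$, all cells except at most one are regular. Splitting off the regular cells one at a time shows that the marginal of $P_Z$ on $\hO_{B_1}$ is an independent law $Q$. It satisfies $S(Q)\supset Z$, so $B_1$ is regular. Then $B$ is regular, a contradiction.

\medskip
\noindent\emph{Step 5. The dominating law.}
Let $Q$ witness the regularity of $T$. This law need not dominate $P_Z$, but it lets us apply Lemma \ref{lem:fock}(ii) with $u_A=\sqrt{Q_A}$. Put
\[
h(\xi)=\mathbf 1_ZF(\xi)/\psi\in L^2(P_Z),\qquad s(\xi)=P_Z(h(\xi)\neq0),\qquad\xi\in K_T.
\]
The constant $1$ lies in the closed span of the functions $h(\xi)$. So countably many of the sets $\{h(\xi)\neq0\}$ cover $Z$. The function $s$ is lower semicontinuous because $h$ is continuous.

For $\xi,\eta\in K_T$, expand $h(\xi+z(\eta-\xi))=\sum_nb_nz^n$. Here $\sum_n\|b_n\|r^n<\infty$ for every $r$. So for almost every $\omega$ the series $\sum_nb_n(\omega)z^n$ is entire. If it is nonzero at $z=0$ or at $z=1$, it has only countably many zeros. By Fubini's theorem, for almost every $z\in\mathbb C$,
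\[
\{h(\xi+z(\eta-\xi))\neq0\}\supset\{h(\xi)\neq0\}\cup\{h(\eta)\neq0\}\qquad P_Z\text{-a.s.}
\]
Iterating this inclusion gives $\sup s=1$. Taking $z$ small shows that each open set $\{s>1-1/n\}$ is dense in $K_T$. By Baire's theorem some $\xi$ has $s(\xi)=1$. The independent law $|F(\xi)|^2/\|F(\xi)\|^2$ then dominates $P_Z$. This proves \eqref{eq:goal}, and 3.\ follows by Lemma \ref{lem:hull}(ii) and (iii). \qed

\subsection*{Proofs of the corollaries in Section \ref{sec2}}

\begin{proof}[Proof of Corollary \ref{col:linear}]
Let $(\Omega',Q,(\F'_A))$ be the dominating independent system of a class. Take $H_A=L^2(\F'_A,Q)$ and $u_A=1$. For each real $\xi\in K_T$ put $M_\xi(A)=E_Q(\xi|\F'_A)$. This is additive by \eqref{eq:one} and countably additive by martingale convergence. The $M_\xi$ are jointly independently scattered because $M_\xi(A)$ is $\F'_A$-measurable.

Over the region $A$, martingale convergence shows that every vector of $H_A$ satisfies the hypothesis of Lemma \ref{lem:fock}. By part (i) of that lemma, $K_A$ generates $\F'_A$. Finally, $K_A$ is closed under complex conjugation, and each real $\xi\in K_A$ lies in $K_T$ and equals $M_\xi(A)$.
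\end{proof}

\begin{proof}[Proof of Corollary \ref{col:equiv}]
The ``if'' part is clear. Conversely, marginals and finite products preserve equivalence. So $f_\pi>0$ almost everywhere for every $\pi$, and $\hO_A=\Omega_A$. Every law on $\hO_T$ is then absolutely continuous with respect to $P$. By \eqref{eq:goal}, it suffices to show that $\Z$ has one atom.

Suppose that there are two, with dominating independent laws $Q$ and $Q'$. Some germ event $E\in\bigcap_n\F_{C_n}$ separates the atoms. By Lemma \ref{lem:basic}(iii) we may assume $Q(E)=1$ and $Q'(E)=0$. The affinity $\alpha(A)=\langle\sqrt{Q_A},\sqrt{Q'_A}\rangle\in[0,1]$ is multiplicative over disjoint sets. Approximating $E$ by events of $\F_{C_n\setminus C_m}$ shows that $\alpha(C_n\setminus C_m)\to0$ as $m\to\infty$, for every $n$. So there are infinitely many disjoint sets with $\alpha\leq1/2$. Grouping them, we obtain disjoint sets $A_1,A_2,\dots$ with $\alpha(A_i)=0$.

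For $J\subset\mathbb N$ put $A_J=\bigcup_{i\in J}A_i$. The uncountably many laws $Q_{A_J}\times Q'_{A_J^c}$ are pairwise singular, and all are absolutely continuous with respect to $P$. This is impossible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:factor}]
For each atom $Z$ take $Q$ from \eqref{eq:goal}. Define $g=d(\mathbf 1_ZP)/dQ$ on $Z$. Let $a_{Z,D}$ be the density with respect to $P_D$ of the restriction of $Q_D$ to $\Omega_D$. On $\Omega_\pi$, the law $Q$ has density $\prod_Da_{Z,D}$ with respect to $\prod_DP_D$, and the chain rule gives the formula. For any atoms $Z_1,\dots,Z_m$, Markov's inequality now yields
\[
P(f_A>t^3)\leq1-P(Z_1\cup\dots\cup Z_m)+P(g>t)+2m/t .
\]
The right side does not depend on $A$.
\end{proof}

\subsection*{Proofs of the results in Section \ref{sec3}}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Assume 1., and apply \eqref{eq:goal} with $\Sigma$ the family of all subsets of $\Lambda$. Fix an atom $Z$ and its independent law $Q$. A singleton cannot be subdivided, so $\hO_{\{i\}}=\Omega_{\{i\}}$. Hence $X_i$ has a law $Q_i$ under $Q_{\{i\}}$.

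Each finite union of finite-dimensional rectangles defines an event of $\hO_T$. The $Q$-measure of that event is the measure of the set under $\prod_iQ_i$, and its $P_Z$-measure is the measure of the set under $P_Z[X_\Lambda]$. Since $P_Z\ll Q$, the $\varepsilon$--$\delta$ condition holds on this generating algebra. So $P_Z[X_\Lambda]\ll\prod_iQ_i$, and summing over $Z$ gives 2.

Lemma \ref{lem:basic}(i) shows that 2.\ implies 1. If 2.\ holds, then $P[X_\Lambda]=\sum_kg_kR_k$ with product measures $R_k$ and $g_k\geq0$. Truncate the sum, and approximate each $g_k$ in $L^1(R_k)$ by a nonnegative combination of indicators of finite-dimensional rectangles. A product measure conditioned on a rectangle is again a product measure, so normalizing gives 3. If 3.\ holds, the limit is absolutely continuous with respect to a mixture of all the components of an approximating sequence, which gives 2.

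Finally, by Lemma \ref{lem:basic}(ii) the sets $I$ whose splits have densities form a group under symmetric difference. A subgroup of full measure meets each of its cosets, so it is the whole group.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:single}]
Here $\Z$ is the tail $\sigma$-field. The equivalence follows from the preceding proof and Lemma \ref{lem:basic}(iii).

Suppose $P[X_{\mathbb N}]\ll Q=\prod_iQ_i$. Let $N_i$ be a $P[X_i]$-null set carrying the part of $Q_i$ singular to $P[X_i]$. The set $\{x:x_i\notin N_i\text{ for all }i\}$ has full measure under $P[X_{\mathbb N}]$, so it has positive $Q$-measure. Conditioning $Q$ on it, we may assume $Q_i\ll P[X_i]$ for all $i$. Kakutani's theorem \cite{Kakutani} states that $Q$ is then either absolutely continuous or singular with respect to $\prod_iP[X_i]$. The law $P[X_{\mathbb N}]$ inherits either property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
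Work on the sequence space, and put $E_I=\{x:\limsup_nr_n(I,x)<\infty\}$. By the martingale convergence theorem for likelihood ratios, $r_n$ converges a.s.\ in $(0,\infty]$. The restrictions of $P$ to $E_I$ and to its complement are the absolutely continuous and singular parts of $P$ with respect to $P[X_I]\times P[X_{\mathbb N\setminus I}]$. By Lemma \ref{lem:basic}(i), a nonnull event lies in $E_I$ exactly when the split $I$ has a density conditionally on that event.

Since $X_i$ is discrete, the split $\{i\}$ has a density under every law. Lemma \ref{lem:basic}(ii) therefore gives $E_I=E_{I\triangle\{i\}}$ a.s. Thus the jointly measurable function $(I,x)\mapsto\mathbf 1_{E_I}(x)$ is almost everywhere unchanged when any one coin is flipped. By Fubini's theorem and the zero--one law, there is a set $E$ such that $E_I=E$ a.s.\ for almost every $I$. This is 3.

Assertion 1.\ is trivial if $P(E)=0$. Otherwise it follows from the last sentence of Theorem \ref{thm:product}, applied to $P(\cdot\,|E)$. If 2.\ failed, then on some nonnull event disjoint from $E$ the law would be absolutely continuous with respect to a product measure. That event would lie in every $E_I$, a contradiction.
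\end{proof}

\subsection*{Proofs of the results in Section \ref{sec4}}

\begin{proof}[Proof of Theorem \ref{thm:measure}]
The ``if'' part follows from Lemma \ref{lem:basic}(i). For the converse, define on each $\Omega_\pi\subset\hO_T$
\begin{equation}\label{eq:glue}
\widehat M(B)=\sum_{D\in\pi}M(B\cap D)(\omega_D),
\end{equation}
where $\omega_D$ is the coordinate in $\Omega_D$. By additivity of $M$, these definitions are compatible under refinement. They give $\hF_B$-measurable functions $\widehat M(B)$ on $\hO_T$ that agree with $M(B)$ on $\Omega_T$.

On each $\Omega_\pi$, the family $\widehat M$ is countably additive in probability. By Lemma \ref{lem:hull}(iii), it is so under every law. Under the law $Q$ given by \eqref{eq:goal} it is independently scattered, and $P_Z[M]\ll Q[\widehat M]$. Summing over the atoms $Z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:poisson}]
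Formula \eqref{eq:glue} defines on each $\Omega_\pi$ a locally finite simple point process without fixed atoms. By Lemma \ref{lem:hull}(iii), the same is true under $Q$. A simple point process without fixed atoms that is independent on disjoint sets is Poisson \cite[Theorem 12.10]{Kallenberg}. The converse follows from Lemma \ref{lem:basic}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:wiener}]
Each process $t\mapsto\int_0^t\mathbf 1_D\,dX$ is continuous. By \eqref{eq:glue}, the process $t\mapsto\widehat M([0,t])$ therefore has a continuous version under $Q$. A continuous process that starts at zero and has independent increments is Gaussian, with a continuous mean $m$ and a continuous nondecreasing variance $v$ \cite[Theorem 13.4]{Kallenberg}. By the monotone class theorem every $\widehat M(B)$ is Gaussian. For Gaussian variables, convergence in probability implies convergence of the means. So $B\mapsto E_Q(\widehat M(B))$ is a finite signed measure, and $m$ has bounded variation.

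Conversely, write $P[X]=\sum_kP_k$ with $P_k\ll R_k$, where $R_k$ is the law of $m_k+W_{v_k}$. Under $R_k$, stochastic integration defines an independently scattered random measure $M_k$ on path space. By the monotone class theorem, each $M(A)$ is also a measurable function of the path. Under $P_k$, both $M$ and $M_k$ are countably additive in measure and agree on intervals, so they agree on all Borel sets. Theorem \ref{thm:measure} now applies.
\end{proof}

\end{document}
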